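# Does Offline Inverse Reinforcement Learning Need a Delicate Analysis? A First-Moment Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Wang and Bai (2024) showed that their algorithm, Reward Learning with Pessimism (RLP), recovers the feasible rewards of a tabular inverse reinforcement learning (IRL) problem from $\widetilde O(H^4SC^\star\log\mathcal N/\epsilon^2+H^2SC^\star\eta/\epsilon)$ offline episodes.

We give a short, self-contained proof of this theorem for the same algorithm, assumptions and rate. Once the penalty is known to be valid, the whole error is controlled by one weighted sum of reciprocal counts. Adding data can only decrease that sum, so its expectation already yields a high-probability bound. The same argument recovers the sharper rate for evaluating the expert policy and the offline transfer guarantee. With a different exploration routine, it also gives the online rate.

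## 1 Introduction

IRL asks which rewards make an observed expert optimal (Ng and Russell, 2000). There are many such rewards, and Zhao, Wang and Bai (2024), henceforth ZWB, estimate them all at once through a *reward mapping*. Their main theorem ("Sample complexity of RLP", their Section 4.3) says that this mapping can be estimated accurately, and from below, from offline data under single-policy concentrability.

Their proof uses four probabilistic estimates: an empirical Bernstein inequality, a lower tail bound for every visitation count, a threshold above which every expert action is discovered, and a comparison of empirical and true variances. It then splits the penalty into five sums, three of which are bounded by Cauchy–Schwarz. This suggests a question:

**How much of this analysis does the theorem need?**

We show that the first estimate, a binomial expectation and Markov's inequality are enough.

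- **One sum replaces five.** The penalty already pays $\epsilon/H$ per step, so we may use $2H\sqrt\tau\le\epsilon/H+H^3\tau/\epsilon$ to make it linear in $1/(N+1)$, where $N$ is a visitation count. The cost of an undiscovered expert action has the same form, since $\mathbf 1\{N=0\}\le 1/(N+1)$. No variance comparison, discovery threshold or Cauchy–Schwarz step remains.
- **A first moment replaces the tail bounds on counts.** The expectation of the resulting sum is bounded directly by the concentrability assumption. The sum decreases as data are added, so it is small as soon as it is small on one of $O(\log(1/\delta))$ independent blocks.
- **No outside result is needed.** We prove the empirical Bernstein inequality from $e^z\le1+z+z^2$. Appendices A, B.1 and B.2 contain the complete proof of the main theorem (Theorem 1).

The other guarantees (Theorems 2 and 3, and Section 5) are by-products and play no part in that proof.

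### 1.1 Related work

**Theory of IRL.** Metelli et al. (2021, 2023) studied the estimation of feasible rewards with a simulator, and Lindner et al. (2022) studied it online. Lazzati et al. (2024) and Kim et al. (2024) give offline guarantees for other estimators and learning targets. We know of no proof of the RLP guarantee other than ZWB's. The formulation and the algorithm are theirs, and we keep their covering argument and their derivation of monotonicity from a valid penalty.

**Techniques from RL and probability.** Pessimism under single-policy coverage comes from offline RL (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021). Lemma A.1 is known up to constants (Audibert et al., 2009; Maurer and Pontil, 2009). We prove it in the manner of Audibert et al., by controlling a variable together with its square.

The inverse binomial moment is classical (Chao and Strawderman, 1972), and Rashidinejad et al. (2021) use such moments in offline RL. Rajaraman et al. (2020) treat unseen expert behavior as missing mass. Ménard et al. (2021) showed the value of $1/N$ bonuses for exploration. Raising confidence by independent repetition is folklore. Our contribution is the reduction of the RLP analysis to one monotone sum to which these simple tools apply.

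**Exploration.** The routine in Section 4 combines the layerwise multiplicative estimates of Qiao et al. (2022) with the logarithmic design used by Li et al. (2023), which goes back to Kiefer and Wolfowitz (1960). Ridel and Cohen (2026) obtain similar coverage at a lower exploration cost through online learning.

## 2 Preliminaries

**MDPs without reward.** There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. The letter $x$ always denotes a triple $(h,s,a)$, and $P_x$ is the law of the next state at $x$. For a function $f$ on states, $P_xf$ and $\sigma_x(f)$ are its mean and standard deviation under $P_x$.

**Values and visitation distributions.** The value of a policy $\pi$ under a reward $r$ is $V_h^\pi(s;r)$. We write $d^\pi(x)=\Pr_\pi(s_h=s,a_h=a)$ and $d_h^\pi(s)=\Pr_\pi(s_h=s)$, so that $\sum_xd^\pi(x)=H$. We use $0/0=0$.

### 2.1 Reward mappings

Let $\pi^{\mathsf E}$ be the expert policy, and call $x$ an *expert triple* if $\pi^{\mathsf E}_h(a|s)>0$. A parameter is a pair $\theta=(V,G)$ with
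$$|V_h(s)|\le H-h+1,\qquad 0\le G(x)\le H-h+1,\qquad V_{H+1}=0.$$
(ZWB write $A_h(s,a)$ for $G(x)$.) The true reward mapping $\mathscr R^\star$ sends $\theta$ to
$$r^\theta(x)=-G(x)\,\mathbf 1\{x\text{ is not an expert triple}\}+V_h(s)-P_xV_{h+1}.$$

Fix any set $\Theta$ of parameters, a tolerance $\epsilon>0$ and $\delta\in(0,1)$. Let $\mathcal N$ be the maximum over $h$ of the sup-norm $(\epsilon/H)$-covering number of $\{V_h:(V,G)\in\Theta\}$. Put
$$\rho=\frac\epsilon H,\qquad L=(1\vee\log\mathcal N)\Big(1\vee\log\frac{HSA}\delta\Big),\qquad\gamma=3\Big\lceil\log\frac2\delta\Big\rceil .$$
The notation $\widetilde O$ hides only factors polylogarithmic in $H,S,A,1/\delta$.

### 2.2 Performance metric

The error of an estimate $\widehat{\mathscr R}:\theta\mapsto\hat r^\theta$ under a policy $\pi$ is
$$D^\pi_\Theta(\mathscr R^\star,\widehat{\mathscr R})=\sup_{\theta\in\Theta}\max_{h}\ \mathbb E_{s_h\sim\pi}\big|V_h^\pi(s_h;r^\theta)-V_h^\pi(s_h;\hat r^\theta)\big|.$$
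The estimate is *monotone* if $\hat r^\theta(x)\le r^\theta(x)$ for all $\theta\in\Theta$ and all $x$. In that case the absolute value can be dropped and the maximum is attained at $h=1$, so
$$D^\pi_\Theta(\mathscr R^\star,\widehat{\mathscr R})=\sup_{\theta\in\Theta}\sum_xd^\pi(x)\big(r^\theta(x)-\hat r^\theta(x)\big).\tag{1}$$

## 3 IRL in the offline setting

### 3.1 Setting

The data are $K$ independent episodes of a behavior policy with visitation distribution $d^{\mathsf b}$. Each step carries expert feedback $e_h$ of one of two kinds.

- **Option 1:** $e_h$ is an action drawn from $\pi_h^{\mathsf E}(\cdot|s_h)$.
- **Option 2:** $e_h$ indicates whether $(h,s_h,a_h)$ is an expert triple.

**Assumption 1 (Well-posedness).** In option 1, $\pi_h^{\mathsf E}(a|s)\ge\Delta$ at every expert triple.

Set $\eta=1/\Delta$ in option 1 and $\eta=0$ in option 2.

### 3.2 Algorithm

Let $N(x)$ be the number of visits to $x$. Let $\hat P_x$ be the empirical law of the next state and $\hat\sigma_x(f)$ the standard deviation of $f$ under it. Both are zero if $N(x)=0$.

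Call $x$ *discovered* if some episode has $(s_h,e_h)=(s,a)$ in option 1, or $(s_h,a_h,e_h)=(s,a,1)$ in option 2. The discovered triples form the support of ZWB's empirical expert policy. With $\tau=\tau(x)=L/(N(x)\vee1)$, RLP outputs
$$\hat r^\theta(x)=-G(x)\,\mathbf 1\{x\text{ is not discovered}\}+V_h(s)-\hat P_xV_{h+1}-b^\theta(x),$$
where the penalty is
$$b^\theta(x)=C\min\Big\{\hat\sigma_x(V_{h+1})\sqrt\tau+H\tau+\rho(1+\sqrt\tau),\ H\Big\}.\tag{2}$$
Here $C$ is an absolute constant, and any fixed $C\ge100$ works. Since $L\ge1$, we have $b^\theta(x)=CH$ whenever $N(x)=0$.

### 3.3 Theoretical guarantee

**Assumption 2 (Average single-policy concentrability).** The evaluation policy $\pi$ satisfies
$$\sum_x\frac{d^\pi(x)}{d^{\mathsf b}(x)}\le HSC^\star.$$

**Theorem 1 (Sample complexity of RLP; ZWB).** *Suppose Assumptions 1 and 2 hold and*
$$K\ge\gamma\left(\frac{12H^4SC^\star L}{\epsilon^2}+\frac{H^2SC^\star\eta}{\epsilon}\right).$$
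*Then, in either option, with probability at least $1-\delta$, the output of RLP is monotone and $D^\pi_\Theta(\mathscr R^\star,\widehat{\mathscr R})\le7C\epsilon$.*

The required number of episodes is $\widetilde O(H^4SC^\star\log\mathcal N/\epsilon^2+H^2SC^\star\eta/\epsilon)$. The proof is in Appendix B.2.

**Conventions.** Our statement makes explicit two conventions that are implicit in ZWB.

First, the logarithms in $L$ are read as at least 1. Otherwise the penalty for a singleton $\Theta$ would not depend on the data.

Second, ZWB write $\epsilon$ for both the input tolerance and the final error, while their proof, like ours, ends with a constant multiple of the tolerance. Running RLP with tolerance $\epsilon/(7C)$, and the corresponding covering radius, gives error $\epsilon$. Some rescaling is unavoidable. Monotonicity at unvisited triples forces $C\ge1$ (take $G=0$, $V_2\equiv H-1$ and $H$ large). For $\theta=(0,0)$ and $\epsilon<H^2$, the penalty alone then causes an error greater than $C\epsilon$.

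**Evaluating the expert.** ZWB save a factor of $H$ when $\pi=\pi^{\mathsf E}$. Appendix B.3 recovers this, with $A+L$ in place of their $A+HL$ in the lower-order term.

**Theorem 2 (Improved rate for the expert policy).** *Suppose $\pi=\pi^{\mathsf E}$ satisfies Assumption 2 and $|r^\theta|\le1$ for all $\theta\in\Theta$. Assumption 1 is not required. If*
$$K\ge\gamma\left(\frac{6H^3SC^\star L}{\epsilon^2}+\frac{H^2SC^\star(A+60L)}{\epsilon}\right),$$
*then with probability at least $1-\delta$ the output of RLP is monotone and $D^\pi_\Theta(\mathscr R^\star,\widehat{\mathscr R})\le13C\epsilon$.*

## 4 IRL in the online setting

### 4.1 Setting

The learner now chooses the policy for each episode and receives the same feedback. The goal is a small error under every policy.

### 4.2 Algorithm and guarantee

As in ZWB's algorithm RLE, we explore to find a behavior policy, collect data with it, and run RLP. We replace their exploration routine by the one in Appendix C and omit their subsampling step. The following result is therefore about a variant of RLE.

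**Theorem 3 (Online sample complexity).** *Suppose Assumption 1 holds and $\epsilon\le1/(HS^2A)$. The procedure of Appendix C uses*
$$\widetilde O\left(\frac{H^4SA\,L}{\epsilon^2}+\frac{H^2SA\,\eta}{\epsilon}\right)$$
*episodes. With probability at least $1-\delta$, its output is monotone and $\sup_\pi D^\pi_\Theta(\mathscr R^\star,\widehat{\mathscr R})\le11C\epsilon$.*

ZWB obtain this rate for $\epsilon\le H^{-9}(SA)^{-6}$.

## 5 Transfer learning

The proof of Theorem 1 uses $d^\pi$ only through (1), as a fixed family of nonnegative weights that sum to $H$ and satisfy Assumption 2. It therefore applies unchanged when the metric and $d^\pi$ are computed under different dynamics $P'$. If $d^{P',\pi}\le C^{\mathsf{wtran}}d^{\mathsf b}$ pointwise, we may take $C^\star=AC^{\mathsf{wtran}}$. This is ZWB's offline transfer guarantee.

## 6 Conclusion

The analysis of RLP needs a concentration inequality only to validate the penalty. Accuracy, including the cost of undiscovered expert actions, then follows from the expectation of one sum that decreases with the data. We have not revisited ZWB's lower bounds or the gap between their upper and lower bounds.

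## References

- J.-Y. Audibert, R. Munos and C. Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.
- M. G. Azar, I. Osband and R. Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- M. T. Chao and W. E. Strawderman (1972). Negative moments of positive random variables. *JASA* 67.
- Y. Jin, Z. Yang and Z. Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- J. Kiefer and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.
- K. Kim, J. Zhang, A. Ozdaglar and P. A. Parrilo (2024). A unified linear programming framework for offline reward learning from human demonstrations and feedback. *ICML*. arXiv:2405.12421.
- F. Lazzati, M. Mutti and A. M. Metelli (2024). Offline inverse RL: New solution concepts and provably efficient algorithms. *ICML*. arXiv:2402.15392.
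- G. Li, Y. Yan, Y. Chen and J. Fan (2023). Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278.
- D. Lindner, A. Krause and G. Ramponi (2022). Active exploration for inverse reinforcement learning. *NeurIPS*.
- A. Maurer and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*. arXiv:0907.3740.
- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- A. M. Metelli, G. Ramponi, A. Concetti and M. Restelli (2021). Provably efficient learning of transferable rewards. *ICML*.
- A. M. Metelli, F. Lazzati and M. Restelli (2023). Towards theoretical understanding of inverse reinforcement learning. *ICML*. arXiv:2304.12966.
- A. Y. Ng and S. Russell (2000). Algorithms for inverse reinforcement learning. *ICML*.
- D. Qiao, M. Yin, M. Min and Y.-X. Wang (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*. arXiv:2202.06385.
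- N. Rajaraman, L. F. Yang, J. Jiao and K. Ramchandran (2020). Toward the fundamental limits of imitation learning. *NeurIPS*. arXiv:2009.05990.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*. arXiv:2103.12021.
- O. Ridel and A. Cohen (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- T. Xie, N. Jiang, H. Wang, C. Xiong and Y. Bai (2021). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.
- L. Zhao, M. Wang and Y. Bai (2024). Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. *ICML*, PMLR 235:60957–61020. arXiv:2312.00054.

## Appendix A. Technical tools

**Lemma A.1 (Empirical Bernstein).** *Take $n\ge1$ independent copies of a variable $X$ with values in an interval of length $B$, mean $\mu$ and variance $\sigma^2$. Let $\hat\mu$ and $\hat\sigma^2$ be the mean and variance of their empirical law. For any $t>0$, with probability at least $1-4e^{-nt}$,*
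$$|\hat\mu-\mu|\le2\hat\sigma\sqrt t+10Bt\qquad\text{and}\qquad\hat\sigma^2\le2\sigma^2+2B^2t.$$

The second inequality is used only for Theorem 2.

*Proof.* Normalize so that $\mu=0$ and $B=1$. Put $u=\sqrt{\sigma^2+t}$ and $\lambda=\sqrt t/u\le1$. Each $Z\in\{\pm X,\pm X^2\}$ has $|Z|\le1$ and $\mathbb EZ^2\le\sigma^2$. Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\mathbb Ee^{\lambda Z}\le e^{\lambda\mathbb EZ+t}$. By Markov's inequality, the sample mean of $Z$ exceeds $\mathbb EZ+2t/\lambda$ with probability at most $e^{-nt}$. Outside these four events,
$$|\hat\mu|\le2u\sqrt t,\qquad|\hat\sigma^2+\hat\mu^2-\sigma^2|\le2u\sqrt t.$$
Using $\hat\mu^2\le|\hat\mu|$ and $t\le u\sqrt t$, we get $u^2\le\hat\sigma^2+5u\sqrt t$. Hence $u\le\hat\sigma+5\sqrt t$, which gives the first claim. The second follows from $\hat\sigma^2\le\sigma^2+2u\sqrt t\le\sigma^2+u^2+t$. ∎

**Lemma A.2 (Reciprocal counts).** *Consider finitely many events of one episode, with probabilities $p_j$, weights $w_j\ge0$ and arbitrary dependence. Let $N_j$ count the occurrences of event $j$ in $K$ i.i.d. episodes. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
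$$\sum_j\frac{w_j}{N_j+1}\le\frac{3\lceil\log(1/\delta')\rceil}{K}\sum_j\frac{w_j}{p_j}.$$

*Proof.* Let $m=\lceil\log(1/\delta')\rceil$, and take $m$ disjoint blocks of $k=\lfloor K/m\rfloor$ episodes. For $Y\sim\mathrm{Bin}(k,p)$,
$$\mathbb E\frac1{Y+1}=\int_0^1(1-p+pz)^k\,dz\le\frac1{(k+1)p}\le\frac m{Kp}.$$
By Markov's inequality, the sum formed from the counts of one block exceeds the claimed bound with probability at most $1/3$. The sum for the full data is at most the sum for each block. It can therefore exceed the bound only if all $m$ independent blocks do, which has probability at most $3^{-m}\le\delta'$. ∎

## Appendix B. Proofs for Section 3

### B.1 Some lemmas

**Lemma B.1 (The penalty is valid).** *With probability at least $1-\delta/2$, we have $|(\hat P_x-P_x)V_{h+1}|\le b^\theta(x)$ for all $\theta\in\Theta$ and all $x$.*

*Proof.* The left side is at most $2H\le CH$. This settles the case $N(x)=0$ and the second branch of the minimum in (2). The case $h=H$ is trivial.

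For $h<H$, fix a $\rho$-net of the possible functions $V_{h+1}$, of size at most $\mathcal N$ and clipped to $[-H,H]$. Condition on the step-$h$ state–action pairs of all episodes. The $N(x)$ successors of $x$ are then i.i.d. with law $P_x$. For each net point $f$, Lemma A.1 with $B=2H$ and $t=5\tau$ gives
$$|(\hat P_x-P_x)f|\le5\hat\sigma_x(f)\sqrt\tau+100H\tau$$
except with probability $4e^{-5L}$. Since $5L\ge\log(HSA/\delta)+\log\mathcal N+3$, the union bound over $x$ and $f$ costs at most $4e^{-3}\delta\le\delta/2$.

If $\|V_{h+1}-f\|_\infty\le\rho$, replacing $f$ by $V_{h+1}$ changes the left side by at most $2\rho$ and $\hat\sigma_x$ by at most $\rho$. The claim follows because $C\ge100$. ∎

Let $\mathcal X_1$ be the set of expert triples in option 1, and the empty set in option 2. For $x\in\mathcal X_1$, let $N^{\mathsf E}(x)$ count the episodes with $(s_h,e_h)=(s,a)$.

**Lemma B.2 (Pointwise error).** *On the event of Lemma B.1, for all $\theta\in\Theta$ and all $x$,*
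$$0\le r^\theta(x)-\hat r^\theta(x)\le3b^\theta(x)+\frac{H\,\mathbf 1\{x\in\mathcal X_1\}}{N^{\mathsf E}(x)+1}.\tag{3}$$
*Moreover, for any data,*
$$3b^\theta(x)\le\frac{6C\epsilon}H+\frac{12CH^3L/\epsilon}{N(x)+1}.\tag{4}$$

*Proof.* Only expert triples can be discovered, so
$$r^\theta(x)-\hat r^\theta(x)=\big[b^\theta(x)+(\hat P_x-P_x)V_{h+1}\big]+G(x)\,\mathbf 1\{x\text{ is an undiscovered expert triple}\}.$$
The bracket lies in $[0,2b^\theta(x)]$, and $0\le G(x)\le H$. In option 1, an undiscovered expert triple has $N^{\mathsf E}(x)=0$. In option 2 it has $N(x)=0$, so $G(x)\le CH=b^\theta(x)$. This proves (3).

If $\rho\le H$, then $\hat\sigma_x(V_{h+1})\le H$ and the AM–GM inequality give
$$b^\theta(x)/C\le\rho+2H\sqrt\tau+H\tau\le2\rho+2H^2\tau/\rho.$$
If $\rho>H$, the final bound still holds because $b^\theta(x)/C\le H$. Now (4) follows from $\rho=\epsilon/H$ and $\tau\le2L/(N(x)+1)$. ∎

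### B.2 Proof of Theorem 1

On the event of Lemma B.1, monotonicity is the first inequality in (3). By (1), (3) and (4),
$$D^\pi_\Theta(\mathscr R^\star,\widehat{\mathscr R})\le6C\epsilon+W,\qquad W=\frac{12CH^3L}{\epsilon}\sum_x\frac{d^\pi(x)}{N(x)+1}+H\sum_{x\in\mathcal X_1}\frac{d^\pi(x)}{N^{\mathsf E}(x)+1}.$$
The quantity $W$ is a weighted sum of reciprocal counts and does not depend on $\theta$. The event counted by $N(x)$ has probability $d^{\mathsf b}(x)$. The event counted by $N^{\mathsf E}(x)$ has probability $d_h^{\mathsf b}(s)\pi_h^{\mathsf E}(a|s)\ge\Delta\,d^{\mathsf b}(x)$. By Lemma A.2 and Assumption 2, with probability at least $1-\delta/2$,
$$W\le\frac\gamma K\left(\frac{12CH^3L}\epsilon+H\eta\right)HSC^\star\le C\epsilon.$$
The two events hold together with probability at least $1-\delta$. ∎

### B.3 Proof of Theorem 2

We repeat the argument, keeping the variance when we linearize. Write $\sigma=\sigma_x(V_{h+1})$. On the event constructed in Lemma B.1, the second inequality of Lemma A.1 gives $\hat\sigma_x(f)\le2\sigma_x(f)+7H\sqrt\tau$ at every net point. Hence $\hat\sigma_x(V_{h+1})\le2\sigma+3\rho+7H\sqrt\tau$. For $\rho\le H$, AM–GM yields
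$$\frac{b^\theta(x)}C\le2\sigma\sqrt\tau+4\rho\sqrt\tau+8H\tau+\rho\le3\rho+\frac{\epsilon\sigma^2}{H^2}+\Big(\frac{H^2}\epsilon+10H\Big)\tau.\tag{5}$$
The final bound is trivial for $\rho>H$.

Next we use the total variance argument (Azar et al., 2017), as ZWB do. Along a trajectory of $\pi=\pi^{\mathsf E}$, every $x_h=(h,s_h,a_h)$ is an expert triple, so
$$\sum_hr^\theta(x_h)-V_1(s_1)=\sum_h\big(V_{h+1}(s_{h+1})-P_{x_h}V_{h+1}\big).$$
The terms on the right are martingale differences. Therefore
$$\sum_xd^\pi(x)\,\sigma_x(V_{h+1})^2=\operatorname{Var}\Big(\sum_hr^\theta(x_h)\Big)\le H^2.\tag{6}$$

Finally, the expert's action probabilities cancel in the discovery term:
$$\sum_{x\in\mathcal X_1}\frac{d^\pi(x)}{d_h^{\mathsf b}(s)\pi_h^{\mathsf E}(a|s)}\le A\sum_{h,s}\frac{d_h^\pi(s)}{d_h^{\mathsf b}(s)}\le A\sum_x\frac{d^\pi(x)}{d^{\mathsf b}(x)}\le AHSC^\star.\tag{7}$$
Insert (3), (5) and (6) into (1), and apply Lemma A.2 using (7). With probability at least $1-\delta$,
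$$D^\pi_\Theta(\mathscr R^\star,\widehat{\mathscr R})\le12C\epsilon+\frac{\gamma HSC^\star}K\Big[6CL\Big(\frac{H^2}\epsilon+10H\Big)+HA\Big]\le13C\epsilon.\qquad∎$$

## Appendix C. Proofs for Section 4

### C.1 Full description of the procedure

Set
$$\ell=\Big\lceil\log\frac{14HS^2A}\delta\Big\rceil,\qquad n=\Big\lceil\frac{864H^4S^2A\ell^2}\epsilon\Big\rceil,\qquad K=\Big\lceil9\ell\Big(\frac{12H^4SAL}{\epsilon^2}+\frac{H^2SA\eta}\epsilon\Big)\Big\rceil.$$
We build a substochastic kernel $Q$ layer by layer. Write $q^\pi(x)$ for visitation probabilities under $Q$. At step $h$ they depend only on the earlier layers of $Q$.

1. For $h=1,\dots,H-1$ and each $x$ at step $h$, run a policy $\pi_x\in\arg\max_\pi q^\pi(x)$ for $n$ fresh episodes. Let $n_x$ be their number of visits to $x$ and $\hat p_x$ the empirical next-state law, which is zero if $n_x=0$. Put
$$\beta_x=\frac{24H\ell}{n_x+1},\qquad Q_x(s')=\Big[\Big(1-\frac1{2H}\Big)\hat p_x(s')-\beta_x\Big]_+.$$
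2. Choose a mixture $\mu$ of policies that maximizes $\sum_x\log q^\mu(x)$. Here $q^\mu=\mathbb E_{\pi\sim\mu}q^\pi$, and the sum runs over the triples reachable under $Q$.
3. Collect $K$ fresh episodes, drawing a policy from $\mu$ for each, and run RLP on them.

Step 1 uses $O(H^5S^3A^2\ell^2/\epsilon)$ episodes. This is $\widetilde O(H^4SA/\epsilon^2)$ when $\epsilon\le1/(HS^2A)$.

### C.2 Proof of Theorem 3

**The good event.** Each batch is i.i.d. given the earlier batches. Apply Lemma A.1 to next-state indicators with $t=\ell/n_x$, using $\hat\sigma^2\le\hat p_x(s')$ and AM–GM. Apply Lemma A.2 to single events with $\delta'=e^{-\ell}$. For Step 1 this gives
$$|\hat p_x(s')-P_x(s')|\le\frac{\hat p_x(s')}{2H}+\beta_x,\qquad\frac{d^{\pi_x}(x)}{n_x+1}\le\frac{3\ell}n,\tag{8}$$
where the first bound is trivial if $n_x=0$. For Step 3, with $d^{\mathsf b}=\mathbb E_{\pi\sim\mu}d^\pi$, it gives
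$$\frac{d^{\mathsf b}(x)}{N(x)+1}\le\frac{3\ell}K,\qquad\frac{d^{\mathsf b}(x)\,\mathbf 1\{x\in\mathcal X_1\}}{N^{\mathsf E}(x)+1}\le\frac{3\ell\eta}K.\tag{9}$$
The probability that any of these bounds fails is at most $7HS^2Ae^{-\ell}\le\delta/2$. The proof of Lemma B.1 applies unchanged to a mixture of policies. We work on the intersection of its event with (8) and (9), where monotonicity holds by (3).

**Coverage.** Put $\kappa=(2H+1)/(2H-1)$, so that $\kappa\le3$ and $\kappa^{H-1}\le3$. By (8), entrywise,
$$Q_x\le P_x\le\kappa Q_x+4\beta_x.$$
Fix any policy $\pi$, and let $\tilde d^\pi$ be its visitation probabilities under the substochastic kernel $\min\{P,\kappa Q\}$. Then $\tilde d^\pi\le d^\pi$ and
$$\tilde d^\pi(x)\le3q^\pi(x),\qquad\text{with}\quad q^\pi(x)\le q^{\pi_x}(x)\le d^{\pi_x}(x)\quad\text{for }h<H.$$
By (8), the mass that this kernel loses at $x$ is at most $4S\beta_x\tilde d^\pi(x)\le864SH\ell^2/n$. The total loss is thus at most $\epsilon/H^2$. Summing over the $H$ steps,
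$$\sum_x\big(d^\pi(x)-\tilde d^\pi(x)\big)\le\epsilon/H.\tag{10}$$
The derivative of the objective in Step 2, from $\mu$ toward $\pi$, is nonpositive. This gives $\sum_xq^\pi(x)/q^\mu(x)\le HSA$. Since $d^{\mathsf b}\ge q^\mu$,
$$\sum_x\tilde d^\pi(x)/d^{\mathsf b}(x)\le3HSA.\tag{11}$$

**The error.** Let $M=12CH^3L/\epsilon+H\eta$. By (3), (4) and (9),
$$0\le r^\theta(x)-\hat r^\theta(x)\le\min\Big\{4CH,\ \frac{6C\epsilon}H+\frac{3\ell M}{Kd^{\mathsf b}(x)}\Big\}.$$
In (1), use the first bound against $d^\pi-\tilde d^\pi$ and the second against $\tilde d^\pi$. By (10) and (11),
$$D^\pi_\Theta(\mathscr R^\star,\widehat{\mathscr R})\le4C\epsilon+6C\epsilon+\frac{9\ell HSA\,M}K\le11C\epsilon.$$
The good event does not depend on $\pi$, so this holds for all policies at once. ∎
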